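\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\TK}{TK_{\aleph_0}}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\ad}{\mathit{ad}}
\newcommand{\co}{\mathit{co}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\sst}{\mathit{sst}}
\newcommand{\stg}{\mathit{stg}}
\newcommand{\infad}{\mathit{infad}}
\newcommand{\infco}{\mathit{infco}}
\newcommand{\infstb}{\mathit{infstb}}
\newcommand{\infpr}{\mathit{infpr}}
\newcommand{\cred}{\mathrm{Cred}}
\newcommand{\skep}{\mathrm{Skept}}
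\newcommand{\ex}{\mathrm{Exist}}
\newcommand{\nemp}{\mathrm{NE}}
\newcommand{\uni}{\mathrm{Uni}}
\newcommand{\icf}{\mathrm{cfin}}
\newcommand{\new}{\cellcolor{cyan!25}}

\title{Infinite Complete Extensions in Finitary Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Andrews and San Mauro classified the complexity of reasoning in computably finitary argumentation frameworks. They left two problems open: skeptical acceptance and uniqueness for infinite complete extensions. We prove that both are $\Pi^1_1$-complete, even when no argument attacks itself or has more than two attackers. Nevertheless, in each single computably finitary framework, the arguments belonging to all infinite complete extensions form a hyperarithmetical set.

We also determine how far their combinatorial theorem on infinite admissible extensions carries over to complete extensions. It holds for all finitary frameworks whose conflict graph is a subgraph of a countable graph $G$ if and only if $G$ contains no subdivision of an infinite clique. For computably finitary frameworks without such a subdivision, skeptical acceptance for infinite complete extensions is $\Sigma^0_3$-complete.

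Finally, we extend the classification to the preferred and infinite preferred semantics. It follows that, among the five standard problems for Dung's semantics and their infinite variants on computably finitary frameworks, the two problems above are the only ones which are not arithmetical.
\end{abstract}

\maketitle

\section{Introduction}

In Dung's theory of argumentation \cite{Dung}, a body of conflicting information is represented by a directed graph, called an argumentation framework (AF), whose vertices are arguments and whose edges are attacks. A \emph{semantics} selects the sets of arguments, or \emph{extensions}, that a reasoner may adopt. One then asks whether a given argument lies in some extension or in all of them, and whether extensions exist or are unique.

For infinite AFs, the difficulty of these questions is measured by the hierarchies of computability theory. On arbitrary computable AFs, the non-trivial problems for the admissible, stable, and complete semantics are $\Sigma^1_1$- or $\Pi^1_1$-complete \cite{NMR}. Andrews and San Mauro \cite{ASM} showed that they become arithmetical on \emph{computably finitary} AFs, in which every argument comes with a computable finite list of its attackers.

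They obtained the same drop for the semantics which accept only the \emph{infinite} admissible, or only the \emph{infinite} stable, extensions. The reason is a combinatorial principle. In a finitary AF, consider the admissible extensions which contain a set $D$ and avoid a set $E$. If together they cover infinitely many arguments, then one of them is infinite; and likewise for stable extensions. The proof does not apply to complete extensions, and two entries of the classification in \cite{ASM} were left open: skeptical acceptance and uniqueness for the infinite complete semantics. Later, Xu and Luo \cite{XL} studied the grounded and preferred semantics in the same setting. Their upper bounds for skeptical preferred acceptance and for uniqueness of the preferred extension are $\Pi^1_1$ and $\Sigma^1_2$, respectively.

In this paper, we show that the two open problems are $\Pi^1_1$-complete, and we identify the structure responsible. Any finitary counterexample to the combinatorial principle for complete extensions contains a subdivision of an infinite clique, and every such subdivision carries a counterexample. Hence the principle, and with it an arithmetical bound, is recovered as soon as a single countable graph is excluded as a topological minor. This covers locally finite AFs, planar AFs, and AFs of bounded treewidth.

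For the preferred semantics, we lower both bounds of \cite{XL} to $\Pi^0_2$ and prove that this is optimal. This contradicts a hardness claim in \cite{XL}; see Remark \ref{rem:XL}. We also classify the infinite preferred semantics, and the acceptance problems for the semi-stable and stage semantics.

Sections \ref{sec:background} and \ref{sec:cfin} fix the terminology and state the earlier results that we use. Section \ref{sec:results} summarizes our findings. Sections \ref{sec:infco} and \ref{sec:TK} treat the infinite complete semantics, and Section \ref{sec:max} treats the semantics defined by maximality. Two proofs are deferred to Section \ref{sec:supp}.

\section{Background}\label{sec:background}

\subsection{Argumentation theoretic background}

An AF is a pair $\F=(A_\F,R_\F)$ with $R_\F\subseteq A_\F\times A_\F$. All our AFs are countable. We write $a\att b$ for $(a,b)\in R_\F$, and $S^+$ for the set of arguments attacked by members of $S$. The \emph{range} of $S$ is $S\cup S^+$. The set $S$ \emph{defends} $a$ if all attackers of $a$ lie in $S^+$, and $f_\F(S)$ is the set of arguments which $S$ defends. We call $\F$ \emph{finitary} if every argument has finitely many attackers.

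A set $S$ is \emph{conflict-free} ($\cf$) if $S\cap S^+=\emptyset$. A conflict-free set $S$ is
\begin{itemize}
\item \emph{admissible} ($\ad$) if $S\subseteq f_\F(S)$, and \emph{complete} ($\co$) if $S=f_\F(S)$;
\item \emph{grounded} if it is the least complete extension;
\item \emph{preferred} ($\pr$) if it is a maximal admissible set;
\item \emph{stable} ($\stb$) if its range is $A_\F$.
\end{itemize}
We refer to these five as \emph{Dung's semantics}. Every admissible set is contained in a preferred extension, and preferred extensions are complete \cite{Dung}. A \emph{semi-stable} ($\sst$) extension is an admissible set whose range is maximal among the ranges of admissible sets. \emph{Stage} ($\stg$) extensions are defined in the same way from conflict-free sets.

For a semantics $\sigma$, the set of $\sigma$-extensions is $\sigma(\F)$, and the \emph{infinite variant} $\mathit{inf}\sigma$ accepts the infinite members of $\sigma(\F)$. For $D,E\subseteq A_\F$, let
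\[
\sigma_{D,E}(\F)=\{S\in\sigma(\F): D\subseteq S \text{ and } S\cap E=\emptyset\}.
\]

\begin{definition}
An AF $\F$ satisfies the \emph{infinity principle for $\sigma$} if, for all $D,E\subseteq A_\F$ such that $\bigcup\sigma_{D,E}(\F)$ is infinite, some member of $\sigma_{D,E}(\F)$ is infinite.
\end{definition}

\begin{theorem}[{\cite[Theorems 16 and 23]{ASM}}]\label{thm:ASM}
Every finitary AF satisfies the infinity principle for $\ad$ and for $\stb$.
\end{theorem}

The \emph{conflict graph} of $\F$ is the simple undirected graph on $A_\F$ in which two distinct arguments are adjacent if one attacks the other. A $\TK$ is a subdivision of the countably infinite complete graph: it has infinitely many \emph{branch vertices}, and each two of them are joined by a finite path whose inner vertices lie on no other such path. Subgraphs need not be induced.

\subsection{Computability theoretic background}

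We write $[\T]$ for the set of infinite paths through a tree $\T\subseteq\nat^{<\nat}$, and $W_e$ for the $e$th c.e.\ set. In our enumerations, at most one number enters at each stage, and no number enters twice. As in \cite{ASM}, a set is $u$-$\Sigma^0_2$ if it is the union of a $\Sigma^0_2$ set and a $\Pi^0_2$ set, and $d$-$\Sigma^0_2$ if it is the complement of such a union. The \emph{hyperarithmetical} sets are the $\Delta^1_1$ sets. We use the following classical facts \cite{Rogers,Sacks}.
\begin{itemize}
\item[(C1)] $\{e: W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete. Every $\Pi^0_3$ set has the form $\{n: V^n_k\text{ is finite for all }k\}$, for uniformly c.e.\ sets $V^n_k$.
\item[(C2)] Every $\Pi^1_1$ set has the form $\{n:[\T_n]=\emptyset\}$, for uniformly computable trees $\T_n$. Some computable tree has a path but no hyperarithmetical path.
\item[(C3)] Every infinite $\Pi^1_1$ subset of $\nat$ has an infinite hyperarithmetical subset.
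\item[(C4)] For every hyperarithmetical set $H$, there is a computable tree which has exactly one path, and this path computes $H$.
\end{itemize}

\section{Computably finitary argumentation frameworks}\label{sec:cfin}

We follow the conventions of \cite[Section 3]{ASM}. An AF on $\{a_n:n\in\nat\}$ is \emph{computably finitary} if a total computable function sends each $n$ to the finite list of attackers of $a_n$. An index of this function is an \emph{index} of the AF. In constructions, we name the arguments by an infinite decidable set of symbols, tacitly listed in a computable order.

Given an index of $\F$ and an argument $a$, the problems $\cred^\icf_\sigma$ and $\skep^\icf_\sigma$ ask whether $a$ belongs to some, respectively every, member of $\sigma(\F)$. The sets of such arguments are $\cred_\sigma(\F)$ and $\skep_\sigma(\F)$. The problems $\ex^\icf_\sigma$, $\nemp^\icf_\sigma$, and $\uni^\icf_\sigma$ ask whether $\sigma(\F)$ has a member, a non-empty member, and exactly one member.

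An upper bound only has to be correct on valid indices, and a reduction must always produce valid indices. The same convention applies when a problem is restricted to a subclass of AFs.

We give the power set of $A_\F$ its compact metrizable product topology. The next lemma is a topological form of the tree encoding of \cite[Theorem 10]{ASM}.

\begin{lemma}\label{lem:closed}
Let $\F$ be finitary and $\sigma\in\{\cf,\ad,\co\}$. The maps $S\mapsto S^+$ and $f_\F$ are continuous, and every $\sigma_{D,E}(\F)$ is closed. If $\F$ is computably finitary, then the statement ``some member of $\sigma_{D,E}(\F)$ has range containing $Z$'' is $\Pi^0_1$, uniformly in the index of $\F$ and the finite sets $D,E,Z$.
\end{lemma}

\begin{proof}
Whether $a\in S^+$ depends only on which attackers of $a$ lie in $S$. Whether $a\in f_\F(S)$ depends only on which attackers of those attackers lie in $S$. So each family in question is defined by a set of propositional formulas in the variables ``$a\in S$''. In the effective case these formulas can be listed uniformly, and by compactness they are satisfiable iff every finite part of the list is.
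\end{proof}

\section{Results}\label{sec:results}

Table \ref{table} shows the new entries of the classification next to the known ones.

\begin{table}[ht]
\caption{Complexity on computably finitary AFs, where ``-c'' stands for ``complete''. Shaded entries are proved here. The others are from \cite{ASM,XL}, or, in the last row, coincide with the problems for $\infad$. The problem $\ex^\icf_\sigma$ is trivial for $\ad,\co,\pr$ and equals $\nemp^\icf_\sigma$ in the other rows.}
\label{table}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|l|}
\hline
$\sigma$ & $\cred^\icf_\sigma$ & $\skep^\icf_\sigma$ & $\nemp^\icf_\sigma$ & $\uni^\icf_\sigma$\\ \hline
$\ad$ & $\Pi^0_1$-c & trivial & $\Sigma^0_2$-c & $\Pi^0_2$-c\\ \hline
$\stb$ & $\Pi^0_1$-c & $\Sigma^0_1$-c & $\Pi^0_1$-c & $\Pi^0_2$-c\\ \hline
$\co$ & $\Pi^0_1$-c & $\Sigma^0_1$-c & $\Sigma^0_2$-c & $\Pi^0_2$-c\\ \hline
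$\pr$ & $\Pi^0_1$-c & \new $\Pi^0_2$-c & $\Sigma^0_2$-c & \new $\Pi^0_2$-c\\ \hline
$\infad$ & $u$-$\Sigma^0_2$-c & $d$-$\Sigma^0_2$-c & $u$-$\Sigma^0_2$-c & $\Pi^0_3$-c\\ \hline
$\infstb$ & $\Pi^0_2$-c & $\Sigma^0_2$-c & $\Pi^0_2$-c & $\Pi^0_3$-c\\ \hline
$\infco$ & $u$-$\Sigma^0_2$-c & \new $\Pi^1_1$-c & $u$-$\Sigma^0_2$-c & \new $\Pi^1_1$-c\\ \hline
$\infpr$ & $u$-$\Sigma^0_2$-c & \new $\Pi^0_3$-c & $u$-$\Sigma^0_2$-c & \new $\Pi^0_3$-c\\ \hline
\end{tabular}
\end{table}

The grounded extension is $\skep_\co(\F)$, which is uniformly c.e. So all five problems for the grounded semantics and its infinite variant are arithmetical, and the table has the following consequence.

\begin{corollary}
Among the problems $\cred^\icf_\sigma$, $\skep^\icf_\sigma$, $\ex^\icf_\sigma$, $\nemp^\icf_\sigma$, $\uni^\icf_\sigma$, where $\sigma$ is one of Dung's semantics or its infinite variant, exactly two are not arithmetical: $\skep^\icf_\infco$ and $\uni^\icf_\infco$.
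\end{corollary}

Our main combinatorial result is Theorem \ref{thm:TK}, which characterizes the graphs on which Theorem \ref{thm:ASM} extends to the complete semantics. Its computational consequences are Theorem \ref{thm:tame} and Corollary \ref{cor:dichotomy}. Theorem \ref{thm:single} concerns skeptical acceptance in a fixed AF, and Theorem \ref{thm:range} concerns the semi-stable and stage semantics.

\section{Infinite complete}\label{sec:infco}

In \cite[Theorem 13]{ASM}, a tree is coded into the infinite conflict-free sets of an AF by placing an attack between any two incomparable nodes. Theorem \ref{thm:ASM} shows that this cannot work for admissible sets. We keep the idea of coding chains, but we let incomparable nodes coexist and make them jointly force the acceptance of a designated argument. A complete extension which omits that argument must then describe a chain.

The first step is a version of the familiar simulation of Boolean gates by attacks. A \emph{monotone system} on a countable set $V$ of variables has one equation for each $v\in V$, of the form $v=y\wedge w$ or $v=y\vee w$. The variables $v,y,w$ need not be distinct. We identify a solution with the set of variables that it makes true.

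\begin{lemma}\label{lem:system}
For every monotone system on $V$ there is an AF, containing $V$ and a disjoint copy $V'=\{v':v\in V\}$, whose complete extensions are exactly the sets $X\cup X'$ with $X$ a solution. No argument attacks itself or has more than two attackers. If $V$ is infinite and the system is computable, then the AF is computably finitary, uniformly in the system.
\end{lemma}

\begin{proof}
Take a cycle $r_0\att r_1\att r_2\att r_0$. For each $v\in V$, take arguments $v,\bar v,v'$ with
\[
r_0\att\bar v,\qquad v\att\bar v,\qquad \bar v\att v'.
\]
If the equation of $v$ is $v=y\wedge w$, add $\bar y\att v$ and $\bar w\att v$. If it is $v=y\vee w$, add a new argument $o_v$ with $y'\att o_v$, $w'\att o_v$, and $o_v\att v$. The claims on attackers and on computability are immediate.

No admissible set contains an $r_i$, since the only possible defender of $r_i$ is attacked by $r_i$. So no admissible set attacks $r_0$, and none contains a $\bar v$. Then no admissible set attacks a member of $V'$, and none contains an $o_v$. Hence all admissible sets are subsets of $V\cup V'$.

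Now let $S\subseteq V\cup V'$. It attacks only arguments of the forms $\bar v$ and $o_v$. Thus it is conflict-free and defends no $r_i$, $\bar v$, or $o_v$. It defends $v'$ iff $v\in S$. If $v=y\wedge w$, it defends $v$ iff $y,w\in S$. If $v=y\vee w$, it defends $v$ iff $y'\in S$ or $w'\in S$. Therefore $S$ is complete iff $S=X\cup X'$ for a solution $X$.
\end{proof}

\begin{theorem}\label{thm:tree}
From a computable tree $\T\subseteq\nat^{<\nat}$ one can uniformly compute a computably finitary AF $\F_\T$ and an argument $z_0$ such that
\[
\infco(\F_\T)=\{M\}\cup\{S_\pi:\pi\in[\T]\},
\]
where $z_0\in M$, each $S_\pi$ is a subset of $M\smallsetminus\{z_0\}$, and $S_\pi$ is Turing equivalent to $\pi$. No argument of $\F_\T$ attacks itself or has more than two attackers.
\end{theorem}

\begin{proof}
For a non-empty string $\tau$, let $\tau^-$ be $\tau$ without its last entry; for the empty string, let $\tau^-=\tau$. Let $(\alpha_n,\beta_n)_{n\in\nat}$ computably list the pairs of strings $(\alpha,\beta)$ such that $\alpha\notin\T$ or $\alpha$ is incomparable with $\beta$. Consider the following monotone system, where $\tau\in\nat^{<\nat}$ and $n\in\nat$:
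\begin{align*}
x_\tau&=y_\tau\vee z_0, & y_\tau&=x_\tau\wedge x_{\tau^-},\\
z_n&=c_n\vee z_{n+1}, & c_n&=x_{\alpha_n}\wedge x_{\beta_n}.
\end{align*}
Let $V$ be its set of variables, and let $\F_\T$ be given by Lemma \ref{lem:system}.

A solution containing $z_0$ contains every $x_\tau$, hence every $y_\tau$ and $c_n$, hence every $z_n$. So it equals $V$, which is indeed a solution. Put $M=V\cup V'$.

Let $X$ be a solution omitting $z_0$. By induction on $n$, it omits every $z_n$ and $c_n$. Let $I=\{\tau:x_\tau\in X\}$. The equations for $x_\tau$ give $X=\{x_\tau,y_\tau:\tau\in I\}$. Those for $y_\tau$ show that $I$ is closed under prefixes. Those for $c_n$ show that $I\subseteq\T$ and that $I$ is a chain. Conversely, for every prefix-closed chain $I\subseteq\T$, the set $\{x_\tau,y_\tau:\tau\in I\}$ is a solution.

Such a chain is infinite iff it is the set of prefixes of a path. So the infinite complete extensions other than $M$ are the sets
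\[
S_\pi=\{x_\tau,y_\tau,x'_\tau,y'_\tau:\tau\text{ is a prefix of }\pi\},\qquad \pi\in[\T],
\]
and $S_\pi$ and $\pi$ clearly compute each other.
\end{proof}

This settles the two open entries of \cite{ASM}.

\begin{theorem}\label{thm:main}
$\skep^\icf_\infco$ and $\uni^\icf_\infco$ are $\Pi^1_1$-complete. They remain so on the AFs in which no argument attacks itself or has more than two attackers.
\end{theorem}

\begin{proof}
Being an infinite complete extension is an arithmetical property of a set. So $\skep^\icf_\infco$ is $\Pi^1_1$, as is the statement that there is at most one infinite complete extension. The statement that there is at least one is $u$-$\Sigma^0_2$ \cite[Theorems 19 and 22]{ASM}. Hence $\uni^\icf_\infco$ is $\Pi^1_1$.

By Theorem \ref{thm:tree},
\[
[\T]=\emptyset\iff z_0\in\skep_\infco(\F_\T)\iff|\infco(\F_\T)|=1.
\]
Hardness now follows from (C2).
\end{proof}

By the second half of (C2), there is even a computably finitary AF with an argument which is omitted by some infinite complete extension, but by no hyperarithmetical one.

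One may ask whether a single AF can witness the hardness of skeptical acceptance. Without finitarity it can. There is a computable AF whose grounded extension is $\Pi^1_1$-complete \cite{TARK}, and this extension, being infinite, is the intersection of the infinite complete extensions. In the finitary case the answer is negative.

\begin{theorem}\label{thm:single}
For every computably finitary $\F$, the set $\skep_\infco(\F)$ is hyperarithmetical. Conversely, every hyperarithmetical set is computable from $\skep_\infco(\F)$ for some computably finitary $\F$.
\end{theorem}

\begin{proof}
Let $K=\skep_\infco(\F)$, which we may assume to be infinite. Since $K$ is $\Pi^1_1$, (C3) gives an infinite hyperarithmetical $H\subseteq K$. We claim that
\[
a\in K\iff \co_{D,\{a\}}(\F)=\emptyset\text{ for some finite }D\subseteq H.
\]
If there is such a $D$, then every infinite complete extension contains $D$, because $D\subseteq K$, and therefore contains $a$. If there is none, then by Lemma \ref{lem:closed} and compactness some complete extension contains all of $H$ and omits $a$. This extension is infinite, so $a\notin K$.

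By the claim and Lemma \ref{lem:closed}, $K$ is c.e.\ in $H$, hence hyperarithmetical.

For the converse, if $\pi$ is the only path of a computable tree $\T$, then Theorem \ref{thm:tree} gives $\skep_\infco(\F_\T)=S_\pi$. Now apply (C4).
\end{proof}

\section{Infinite complete without subdivided infinite cliques}\label{sec:TK}

Let $\T$ be an infinite computable tree without a path. Then $\F_\T$ violates the infinity principle for $\co$, with $D=\emptyset$ and $E=\{z_0\}$. We now determine on which graphs such a violation can occur. No computability assumption is involved.

\begin{theorem}\label{thm:TK}
For a countable graph $G$, the following are equivalent.
\begin{enumerate}
\item[$(i)$] $G$ has no subgraph which is a $\TK$.
\item[$(ii)$] Every finitary AF whose conflict graph is a subgraph of $G$ satisfies the infinity principle for $\co$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first says that changes made to a complete extension in separate regions can be combined. The second turns an infinite family of overlapping regions into a $\TK$.

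We use the standard description of complete extensions by labellings \cite{CG}. For a conflict-free $S$, let $L_S$ take the value $1$ on $S$, $0$ on $S^+$, and $\frac12$ elsewhere. A function $L:A_\F\to\{0,\frac12,1\}$ equals $L_S$ for a complete $S$ iff, for every $v$,
\begin{equation}\label{eq:label}
L(v)=1-\max\{L(u):u\att v\},\qquad\text{where }\max\emptyset=0.
\end{equation}
Indeed, with $S=L^{-1}(1)$, these equations say that $L^{-1}(0)=S^+$ and $S=f_\F(S)$.

\begin{lemma}\label{lem:glue}
Let $X$ and $X_i$, for $i\in I$, be complete extensions of $\F$. Let $B_i=\{v:L_{X_i}(v)\neq L_X(v)\}$, and let $N_i$ be a connected component of the subgraph of the conflict graph induced by $B_i\cup B_i^+$. Suppose that the $N_i$ are pairwise disjoint. Then the function $L$ which agrees with $L_{X_i}$ on each $N_i$, and with $L_X$ elsewhere, satisfies \eqref{eq:label} for every $v$.
\end{lemma}

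\begin{proof}
Fix $v$, and let $W$ consist of $v$ and its attackers. If $u\in W\cap B_j$, then $u$ and $v$ both lie in $B_j\cup B_j^+$ and are equal or adjacent. Thus
\begin{equation}\label{eq:same}
u\in N_j\iff v\in N_j\qquad\text{for all }j\in I\text{ and }u\in W\cap B_j.
\end{equation}
Note also that $L(u)=L_X(u)$ unless $u\in B_j\cap N_j$ for some $j$.

If $v$ lies in no $N_j$, it follows that $L$ agrees with $L_X$ on $W$. Suppose instead that $v\in N_i$, and let $u\in W$. If $u\in B_i$, then $u\in N_i$ by \eqref{eq:same}, so $L(u)=L_{X_i}(u)$. If $u\notin B_i$, then \eqref{eq:same} and disjointness show that $u$ lies in no $B_j\cap N_j$, so $L(u)=L_X(u)=L_{X_i}(u)$. In either case $L$ agrees on $W$ with a function satisfying \eqref{eq:label}, and so $L$ satisfies it at $v$.
\end{proof}

The next proof uses standard tools of infinite graph theory. The map $Z\mapsto C(Z)$ is a \emph{direction} in the sense of \cite{DK}, and our hubs are the vertices which dominate it. The final greedy construction is the usual one from the theory of graphs without a $\TK$, for which see \cite{RST,Diestel}.

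\begin{lemma}\label{lem:graph}
Let $(N_n)_{n\in\nat}$ be sets of vertices of a graph $G$, each inducing a connected subgraph $G[N_n]$. Suppose that
\begin{enumerate}
\item[(a)] any two of the $N_n$ intersect;
\item[(b)] each vertex lies in $N_n$ for only finitely many $n$;
\item[(c)] each $N_n$ has a finite subset $P_n$ such that every vertex of $N_n$ has distance at most $2$ from $P_n$ in $G[N_n]$.
\end{enumerate}
Then $G$ contains a $\TK$.
\end{lemma}

\begin{proof}
Let $Z$ be a finite set of vertices. By (b), all but finitely many $N_n$ avoid $Z$. By (a) and connectedness, these all lie in one component of $G-Z$, which we call $C(Z)$. If $Z\subseteq Z'$, then $C(Z')\subseteq C(Z)$. By (a), every $N_n$ meets every $C(Z)$. Call a vertex $v$ a \emph{hub} if $v\in C(Z)$ for every finite $Z$ with $v\notin Z$.

We claim that each $N_n$ contains a hub. Suppose that $N_n$ does not. For each $v\in N_n$, choose a finite $Z_v$ with $v\notin Z_v\cup C(Z_v)$. Define finite sets
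\[
Y_0=P_n,\qquad Y_{k+1}=Y_k\cup\bigcup\{Z_v:v\in Y_k\cap N_n\}.
\]
Measuring distances in $G[N_n]$, we show by induction that $C(Y_k)$ contains no vertex of $N_n$ at distance at most $k$ from $P_n$. This is clear for $k=0$.

Suppose that it holds for $k$, and that $w\in N_n\cap C(Y_{k+1})$ has distance at most $k+1$. Since $w\in C(Y_k)$, the distance is exactly $k+1$. Let $v\in N_n$ be a neighbor of $w$ at distance $k$. Then $v$ is outside $C(Y_k)$ but has a neighbor inside, so $v\in Y_k$. Hence $Z_v\subseteq Y_{k+1}$ and $w\in C(Z_v)$. As $v\notin Z_v$, this gives $v\in C(Z_v)$, contrary to the choice of $Z_v$.

Taking $k=2$ and using (c), we find that $N_n$ misses $C(Y_2)$. This contradiction proves the claim.

By the claim and (b), there are infinitely many hubs. Two hubs are joined by a path avoiding any prescribed finite set $Z$ of other vertices, since both lie in $C(Z)$. We can therefore build a $\TK$ in stages. At each stage, choose an unused hub as the next branch vertex, and join it to the earlier branch vertices one at a time, by paths whose inner vertices have not been used.
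\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TK}]
$(i)\Rightarrow(ii)$. Let $\F$ be finitary, with conflict graph contained in $G$. Suppose that $\mathcal K=\co_{D,E}(\F)$ has infinite union but only finite members. We find a $\TK$.

The family $\mathcal K$ is infinite, and it is compact by Lemma \ref{lem:closed}. So some sequence of distinct $X_n\in\mathcal K$ converges to some $X\in\mathcal K$. Since $X$ is finite, we may discard finitely many terms and assume that $X\subsetneq X_n$ for all $n$. The set on which $L_{X_n}$ and $L_X$ differ is then
\[
B_n=(X_n\smallsetminus X)\cup(X_n^+\smallsetminus X^+).
\]
In the subgraph of the conflict graph induced by $B_n\cup B_n^+$, choose a component $N_n$ which meets $X_n\smallsetminus X$. The set $P_n=N_n\cap(X_n\smallsetminus X)$ is finite and non-empty.

Every member of $X_n^+\smallsetminus X^+$ is attacked by a member of $X_n\smallsetminus X$. So condition (c) of Lemma \ref{lem:graph} holds in the conflict graph. Since $X_n\to X$ and $X_n^+\to X^+$, each argument lies in only finitely many $B_n$. Since $\F$ is finitary, it also lies in only finitely many $B_n^+$. So condition (b) holds.

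By Ramsey's theorem, there is an infinite $I\subseteq\nat$ such that the sets $N_n$, for $n\in I$, are either pairwise disjoint or pairwise intersecting. In the first case, Lemma \ref{lem:glue} shows that $X\cup\bigcup_{n\in I}P_n$ is complete. This set is infinite, contains $D$, and avoids $E$, contrary to our assumption on $\mathcal K$. So the second case holds, and Lemma \ref{lem:graph} gives a $\TK$ in the conflict graph, hence in $G$.

\smallskip
$(ii)\Rightarrow(i)$. Suppose that $G$ contains a $\TK$. By Ramsey's theorem, we may assume that the lengths of its subdividing paths all have the same parity. Choose distinct branch vertices: two, $h_i$ and $g_i$, for each $i\in\nat$, and three more for each pair $i<j$. Let $y_i$ be the neighbor of $h_i$ on the subdividing path to $g_i$. For $i<j$, concatenate four subdividing paths, passing through the three vertices reserved for this pair. This gives a path
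\[
h_i=w^{ij}_0,\ w^{ij}_1,\ \ldots,\ w^{ij}_{\ell_{ij}}=h_j
\]
of even length $\ell_{ij}\geq4$. The inner vertices of all these paths are distinct from one another and from all $h_k$ and $y_k$.

Let $\F$ consist of the vertices of these paths and the $y_i$, with the attacks
\[
h_i\att y_i\att h_i,\qquad w^{ij}_0\att w^{ij}_1\att w^{ij}_2,\qquad w^{ij}_{m+1}\att w^{ij}_m\quad(2\leq m<\ell_{ij}).
\]
Each $w^{ij}_2$ has two attackers, and every other argument has one. Consider the pairwise disjoint finite sets
\[
Q_j=\{h_j\}\cup\{w^{ij}_m: i<j,\ m\text{ even},\ 4\leq m<\ell_{ij}\}.
\]
The set $Q_j^+$ consists of $y_j$, the arguments $w^{jk}_1$ with $k>j$, and the arguments $w^{ij}_m$ with $i<j$ and $m\geq3$ odd. It is disjoint from $Q_j$, and it never contains both attackers of an argument $w^{ik}_2$. So $Q_j$ defends exactly its own members, and is complete.

Let $E=A_\F\smallsetminus\bigcup_jQ_j$. Each $Q_j$ belongs to $\co_{\emptyset,E}(\F)$, so this family has infinite union. Let $S$ be any member of it. For even $m$ with $4\leq m<\ell_{ij}$, completeness gives $w^{ij}_m\in S$ iff $w^{ij}_{m+2}\in S$. Thus $S$ is a union of some of the $Q_j$. If it contained $Q_i$ and $Q_j$ with $i<j$, it would defend $w^{ij}_2\in E$. Hence $S$ is finite, and $(ii)$ fails.
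\end{proof}

Theorem \ref{thm:TK} restores arithmetical bounds. For skeptical acceptance, the exact level is still higher than it is for $\infad$ and $\infstb$.

\begin{theorem}\label{thm:tame}
On the computably finitary AFs whose conflict graph contains no $\TK$, the problem $\skep^\icf_\infco$ is $\Sigma^0_3$-complete and $\uni^\icf_\infco$ is $\Pi^0_4$. The $\Sigma^0_3$-hardness holds already when the conflict graph is a forest of maximum degree at most $3$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:TK}, $a\notin\skep_\infco(\F)$ iff
\[
(\forall n)(\exists m>n)\ \co_{\{a_m\},\{a\}}(\F)\neq\emptyset.
\]
This is $\Pi^0_3$ by Lemma \ref{lem:closed}. Next, $\F$ has exactly one infinite complete extension iff it has one and $\cred_\infco(\F)\subseteq\skep_\infco(\F)$. Existence and credulous acceptance are $u$-$\Sigma^0_2$, so this is $\Pi^0_4$.

For hardness, given $e$, take arguments $x_i,y_i,z_s,u_s$, for $i,s\in\nat$, with the following attacks:
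\begin{itemize}
\item each $y_i$ and each $u_s$ attacks itself;
\item $x_i\att y_i\att x_i$ and $z_{s+1}\att u_s\att z_s$;
\item $x_i\att u_s$ if $i$ enters $W_e$ at stage $s$.
\end{itemize}
This AF is computably finitary, uniformly in $e$. Its conflict graph is a forest of maximum degree at most $3$.

The conflict-free sets are the sets of arguments of the forms $x_i$ and $z_s$. Such a set $S$ defends no $y_i$ or $u_s$, and it defends $x_i$ iff $x_i\in S$. It defends $z_s$ iff it contains $z_{s+1}$, or contains $x_i$ for a number $i$ entering at stage $s$. So the complete extensions omitting $z_0$ are exactly the subsets of $\{x_i:i\notin W_e\}$. Hence $z_0$ lies in every infinite complete extension iff $W_e$ is cofinite, and we apply (C1).
\end{proof}

Recall that $H$ is a \emph{topological minor} of $G$ if some subdivision of $H$ is isomorphic to a subgraph of $G$.

\begin{corollary}\label{cor:dichotomy}
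Let $\mathcal C$ be a class of countable graphs closed under topological minors. Restrict $\skep^\icf_\infco$ and $\uni^\icf_\infco$ to the AFs with conflict graph in $\mathcal C$. If $\mathcal C$ contains every countable graph, both problems are $\Pi^1_1$-complete. Otherwise they are $\Sigma^0_3$ and $\Pi^0_4$, respectively.
\end{corollary}

\begin{proof}
Every countable graph is a topological minor of any graph containing a $\TK$. Apply Theorems \ref{thm:main} and \ref{thm:tame}.
\end{proof}

\begin{remark}
The bound of two attackers in Theorem \ref{thm:main} is optimal. If every argument has at most one attacker, then no finite subgraph of the conflict graph has more edges than vertices. So there is no subdivision of $K_4$, and Theorem \ref{thm:tame} applies.
\end{remark}

\section{Preferred, semi-stable, and stage}\label{sec:max}

We return to arbitrary finitary AFs. The definition of a preferred extension quantifies over all admissible sets. Even so, the omission of an argument from a preferred extension always has a finite reason.

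Call a set of arguments \emph{extendable} if it is contained in an admissible set, and \emph{infinitely extendable} if it is contained in an infinite admissible set.

\begin{lemma}\label{lem:pr}
Let $\F$ be finitary. The following statements hold both with and without the words in parentheses.
\begin{enumerate}
\item[$(i)$] Some (infinite) preferred extension omits $a$ iff there is a finite (infinitely) extendable set $D$ such that $D\cup\{a\}$ is not extendable.
\item[$(ii)$] There is exactly one (infinite) preferred extension iff $\emptyset$ is (infinitely) extendable and $U=\{b:\{b\}\text{ is (infinitely) extendable}\}$ is conflict-free.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Given $D$, extend an (infinite) admissible superset of $D$ to a preferred extension. It cannot contain $a$. Conversely, let $S$ be an (infinite) preferred extension omitting $a$. By maximality, $S\cup\{a\}$ is not extendable. By Lemma \ref{lem:closed} and compactness, $D\cup\{a\}$ is not extendable for some finite $D\subseteq S$. The set $S$ witnesses that $D$ is (infinitely) extendable.

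$(ii)$ The set $U$ is the union of all (infinite) admissible sets. Suppose that there is such a set and that $U$ is conflict-free. Then $U$ is the largest (infinite) admissible set, so it is the only (infinite) preferred extension. Conversely, a unique (infinite) preferred extension contains every (infinite) admissible set, so it equals $U$.
\end{proof}

Since admissible sets extend to preferred ones, credulous acceptance and existence for $\infpr$ are the same problems as for $\infad$. It remains to consider skeptical acceptance and uniqueness.

\begin{theorem}\label{thm:prupper}
$\skep^\icf_\pr$ and $\uni^\icf_\pr$ are $\Pi^0_2$. The problems $\skep^\icf_\infpr$ and $\uni^\icf_\infpr$ are $\Pi^0_3$.
\end{theorem}

\begin{proof}
Extendability of a finite set $D$ is $\Pi^0_1$ by Lemma \ref{lem:closed}. Following the argument of \cite[Theorem 19]{ASM}, we note that $D$ is infinitely extendable iff at least one of these conditions holds:
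\begin{itemize}
\item $D$ has arbitrarily large finite admissible supersets;
\item some finite extendable $D'\supseteq D$ has no finite admissible superset.
\end{itemize}
The first condition suffices by Theorem \ref{thm:ASM}, and the second clearly suffices. Conversely, if $D$ has an infinite admissible superset $S$ and the first condition fails, then any large enough finite $D'$ with $D\subseteq D'\subseteq S$ satisfies the second. Admissibility of a finite set is decidable, so infinite extendability is $u$-$\Sigma^0_2$, and in particular $\Delta^0_3$.

By Lemma \ref{lem:pr}, each of the four problems is obtained by universal number quantification from a Boolean combination of these predicates and the attack relation. For $\pr$, only extendability occurs. The bounds follow.
\end{proof}

The proofs of the next two theorems are in Section \ref{sec:supp}.

\begin{theorem}\label{thm:prlower}
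$\skep^\icf_\pr$ and $\uni^\icf_\pr$ are $\Pi^0_2$-hard. The problems $\skep^\icf_\infpr$ and $\uni^\icf_\infpr$ are $\Pi^0_3$-hard.
\end{theorem}

If one maximizes the range of an extension instead of the extension itself, acceptance is no longer arithmetical.

\begin{theorem}\label{thm:range}
Let $\sigma$ be $\sst$, $\stg$, or the infinite variant of either. Then $\cred^\icf_\sigma$ is $\Sigma^1_1$-complete and $\skep^\icf_\sigma$ is $\Pi^1_1$-complete.
\end{theorem}

\begin{remark}\label{rem:XL}
It is asserted in \cite[Theorems 6 and 7]{XL} that $\uni^\icf_\pr$ is $\Sigma^1_2$-complete, which is incompatible with Theorem \ref{thm:prupper}. In the reduction given there, one argument is attacked by an argument $t_\tau$ for every finite binary string $\tau$. The resulting AFs are therefore not finitary.
\end{remark}

\section{Conclusions}

We have completed the classification of \cite{ASM} and extended it to the preferred and infinite preferred semantics. Every infinite preferred extension is complete and every infinite complete extension is admissible. Yet on computably finitary AFs, skeptical acceptance and uniqueness are arithmetical for $\infpr$ and $\infad$, and $\Pi^1_1$-complete for $\infco$. This hardness needs two attackers per argument and a subdivided infinite clique in the conflict graph. For skeptical acceptance, it also needs the framework to vary.

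We have not determined whether the $\Pi^0_4$ bound for uniqueness in Theorem \ref{thm:tame} is optimal. It would also be interesting to know exactly which hyperarithmetical Turing degrees contain a set $\skep_\infco(\F)$ with $\F$ computably finitary.

\section{Supplementary Material}\label{sec:supp}

\subsection{Details for the preferred semantics}

\begin{proof}[Proof of Theorem \ref{thm:prlower}]
Let $X$ be $\Pi^0_2$, and fix a computable relation $R$ such that $n\notin X$ iff $(\exists k)(\forall s)R(n,k,s)$. Given $n$, take arguments $a_k,q_k,b_{k,s},u_{k,s}$, for $k,s\in\nat$, with the following attacks:
\begin{itemize}
\item each $q_k$ and each $u_{k,s}$ attacks itself;
\item $a_{k+1}\att q_k\att a_k$ and $a_k\att b_{k,0}\att a_k$;
\item $u_{k,s}\att b_{k,s}$;
\item $b_{k,s+1}\att u_{k,s}$ if $R(n,k,s)$ holds.
\end{itemize}
This AF is computably finitary, uniformly in $n$. The set $\{a_k:k\in\nat\}$ is admissible, and every admissible set containing $a_0$ contains all $a_k$. If an admissible set contains $b_{k,s}$, then $R(n,k,s)$ holds and the set contains $b_{k,s+1}$. If $R(n,k,s)$ holds for all $s$, then $\{b_{k,s}:s\in\nat\}$ is admissible. So $\{b_{k,0}\}$ is extendable iff $(\forall s)R(n,k,s)$.

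If $n\in X$, then all admissible sets lie in the conflict-free set consisting of the $a_k$ and the $b_{k,s}$ with $s>0$. By Lemma \ref{lem:pr} there is a unique preferred extension, and it contains $a_0$. If $n\notin X$, then one preferred extension contains $a_0$, while another contains some $b_{k,0}$ and so omits $a_0$. This reduces $X$ to both $\skep^\icf_\pr$ and $\uni^\icf_\pr$.

\smallskip
Now let $X$ be $\Pi^0_3$, with sets $V^n_k$ as in (C1). We adapt the construction used for $\uni^\icf_\infstb$ in \cite{ASM}. Given $n$, take arguments $a_k,b_k,t_k,q_k,e_k,d_{k,s}$ with the following attacks:
\begin{itemize}
\item $a_k\att b_k$;
\item $b_k$ attacks $a_m$ and $t_m$ for $m\geq k$, and $b_m$ for $m>k$;
\item $t_{k+1}\att q_k\att t_k$ and $b_k\att e_k\att d_{k,s}$;
\item each $q_k$ and each $e_k$ attacks itself;
\item $d_{k,s}$ attacks itself unless a number enters $V^n_k$ at stage $s$.
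\end{itemize}
Again the AF is computably finitary, uniformly in $n$. Put
\begin{align*}
M&=\{a_k,t_k:k\in\nat\},\\
M_k&=\{a_j:j<k\}\cup\{b_k\}\cup\{d_{k,s}:\text{a number enters $V^n_k$ at stage }s\}.
\end{align*}
These sets are conflict-free and pairwise incomparable. The attackers of $M$ are the $b_j$ and $q_j$, and $M$ attacks them all. The attackers of $M_k$ are among $a_k$, $e_k$, and the $b_j$ with $j<k$, and $M_k$ attacks them all. So these sets are admissible.

Let $S$ be admissible. It contains at most one $b_k$, and it can contain $d_{k,s}$ only if it contains $b_k$. If it contains no $b_k$, then $S\subseteq M$. If $b_k\in S$, then $S$ omits $a_m$ and $t_m$ for $m\geq k$. Since $t_m\in S$ implies $t_{m+1}\in S$, it omits every $t_m$, and $S\subseteq M_k$.

The preferred extensions are therefore $M$ and the $M_k$. The set $M$ is infinite and is the only one containing $t_0$, while $M_k$ is infinite iff $V^n_k$ is. Hence $n\in X$ iff there is exactly one infinite preferred extension, iff $t_0$ belongs to every infinite preferred extension.
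\end{proof}

\subsection{Details for the semi-stable and stage semantics}

\begin{proof}[Proof of Theorem \ref{thm:range}]
By Lemma \ref{lem:closed} and compactness, an admissible set $S$ is semi-stable iff, for every $b$ outside its range, there is a finite subset $Z$ of its range such that no admissible set has range containing $Z\cup\{b\}$. By the same lemma, this is an arithmetical property of $S$. The same holds for stage extensions, with conflict-free sets in place of admissible ones. The upper bounds follow.

For the lower bounds, we record choices in the range by means of self-attacking arguments, as is done for finite AFs in \cite{DW}. Let $\T$ be a computable tree, and let $(\tau_n)_{n\in\nat}$ computably list all strings without repetition. Define a graph $H$ with vertices $g$, $q_n$ for $n\in\nat$, and $x_n$ for $\tau_n\in\T$. Its edges join
\begin{itemize}
\item $g$ to every $q_n$;
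\item $q_n$ to $x_m$ whenever $m\geq n$;
\item $x_m$ to $x_n$ whenever $\tau_m$ and $\tau_n$ are incomparable.
\end{itemize}
List the vertices computably, and turn each edge into an attack from its earlier endpoint to its later one. For each vertex $v$, add an argument $\bar v$ with $v\att\bar v\att v$. Finally, for each argument $u$ of the form $x_n$, $\bar x_n$, or $q_n$, add a \emph{marker} $u^*$, attacked by $u$ and by itself. The resulting AF is computably finitary, uniformly in $\T$.

For an independent set $I$ of $H$, let $S_I=I\cup\{\bar v:v\notin I\}$. This set is infinite and conflict-free. Its range consists of all non-markers and of the markers $u^*$ with $u\in S_I$. Since markers attack only themselves, $S_I$ is admissible.

Every conflict-free set $S$ is contained in $S_I$, where $I$ is the set of vertices of $H$ in $S$. If the inclusion is proper, then some $\bar v$ is missing from the range of $S$, so this range is properly contained in that of $S_I$. Thus all four semantics select the same sets: those $S_I$ whose range is maximal among the ranges of the sets $S_J$.

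Suppose that $g\in I$, so that $I$ contains no $q_n$. The range of $S_J$ properly contains that of $S_I$ iff $J$ contains the same vertices $x_m$ as $I$ and also contains some $q_n$. An independent $J$ of this kind exists iff $I$ contains only finitely many $x_m$. Therefore $g$ is credulously accepted iff $\T$ contains an infinite chain, that is, iff $[\T]\neq\emptyset$. Each $S_I$ contains exactly one of $g$ and $\bar g$, so $\bar g$ is skeptically accepted iff $[\T]=\emptyset$. We conclude by (C2).
\end{proof}

\end{document}
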